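# Computing Conflicts in Databases with Universal Constraints: Output-Sensitive Algorithms and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Prioritized repairing under universal constraints is built on *conflicts*, the minimal sets of present and absent facts that force a violation. A database may have exponentially many conflicts, and recognizing one can be BH₂-complete. We show that conflicts can nevertheless be generated from one another. For every fixed set of constraints, one can decide in polynomial time whether a list of conflicts is complete. If satisfiability of a set of literals together with the constraints is tractable, then the conflicts can be enumerated in incremental polynomial time. This covers all sets of full tuple-generating dependencies and denial constraints, however recursive. The condition is also necessary, provided that literals may be declared trusted or that the constraints may be applied to Datalog views. Under the strong exponential time hypothesis, the exponent of our algorithm is optimal for worst-case constraints, and polynomial delay is impossible in general. Finally, for every fixed set of constraints, tractable or not, the conflicts can be computed in time polynomial in the size of the database and the number of minimal explanations of its inconsistency.

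## 1 Introduction

Consistent query answering draws conclusions from an inconsistent database by reasoning over its *repairs*, the closest databases that satisfy the constraints (Arenas, Bertossi, and Chomicki 1999). When some facts are more reliable than others, a priority relation can be used to select optimal repairs (Staworko, Chomicki, and Marcinkowski 2012). Implementations of these semantics work on the *conflicts* of the database (Bienvenu and Bourgaux 2022; Bienvenu et al. 2026). For denial constraints, conflicts are small and can be found by evaluating a few queries.

*Universal constraints* can also be violated because a fact is missing, and query answering becomes $\Pi^p_2$-complete (Staworko and Chomicki 2010). Bienvenu and Bourgaux (2023) extended prioritized repairing to this setting by letting conflicts contain negated facts. They proved that the complexity falls back to that of denial constraints when the conflicts are supplied with the input. They also showed that recognizing a conflict is BH₂-complete, and that it is undecidable whether conflicts have bounded size. They asked for conditions that make conflicts easy to compute, and for algorithms that compute and update them.

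Since conflicts can be exponentially many, the natural goal is a running time polynomial in their number. Related results are discouraging. Already for Horn theories, the minimal sets of axioms, or of designated hypotheses, that entail a given consequence cannot in general be listed in such time unless P = NP (Peñaloza and Sertkaya 2017; Eiter and Makino 2007). Generic methods list the minimal inconsistent and maximal consistent sets together, in time quasi-polynomial in their combined number (Gurvich and Khachiyan 1999). However, repairs can be exponentially more numerous than conflicts. All prime implicates of a Horn formula can be listed in output-polynomial time (Boros, Crama, and Hammer 1990), but the conflicts may be an exponentially small part of them.

Our first contribution is an algorithm that enumerates the conflicts in incremental polynomial time, given a satisfiability test for sets of literals. It needs no bound on conflict size and no acyclicity condition. It applies in particular to all full tuple-generating dependencies (TGDs) combined with denial constraints. The reason is that the conflicts with negated facts are exactly the intermediate results needed to derive the others. The inference step is semantic resolution (Robinson 1965; Slagle 1967), and the correctness proof adapts its completeness argument.

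We next show that this result is tight in two senses. Tractable satisfiability is *equivalent* to output-polynomial enumeration when trusted literals or Datalog views are allowed. Moreover, the running time has exponent $k$ in the number of conflicts, for a simple syntactic parameter $k$. For each $k\ge2$, we give constraints for which a smaller exponent would refute the strong exponential time hypothesis.

Our third contribution concerns constraints whose satisfiability problem is hard. Without any satisfiability test, the conflicts can always be computed in time polynomial in the number of *explanations*, which also record the ground constraints involved. This yields constraints for which recognizing one conflict is BH₂-hard, yet all conflicts can be listed in output-polynomial time.

Complete proofs are given in the appendix.

## 2 Preliminaries

**Databases and constraints.** A database is a finite set of facts. A *universal constraint* has the form $\varphi\to\bot$, where $\varphi$ is a conjunction of atoms, negated atoms and inequalities. We require that $\varphi$ has a positive atom and that every variable occurs in one, so the empty database satisfies all constraints. Constants are allowed.

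A constraint is *Horn* if it has at most one negated atom. Horn constraints include full TGDs, functional dependencies and denial constraints. Throughout, $\mathcal C$ is a fixed finite set of universal constraints, so all bounds concern data complexity.

**Grounding.** A database $\mathcal D$ comes with a finite domain $\Delta$ that contains the constants of $\mathcal D$ and $\mathcal C$. We write $n=|\Delta|$. The set $\mathit{Lits}_{\mathcal D}$ consists of the facts of $\mathcal D$ and the negations of all other facts over $\Delta$. The complement of a literal $\lambda$ is written $\bar\lambda$.

The set $gr(\mathcal C)$ contains the instances of the constraints over $\Delta$ whose inequalities are true. We identify an instance with the set $\gamma$ of its literals. A database thus *violates* $\gamma$ if it satisfies every literal in $\gamma$. Both $\mathit{Lits}_{\mathcal D}$ and $gr(\mathcal C)$ have size polynomial in $n$.

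**Conflicts.** A finite set of literals is *satisfiable* if some database satisfies both it and $\mathcal C$. We call the corresponding decision problem $\mathrm{Sat}(\mathcal C)$.

Restricting a consistent database to its facts over $\Delta$ preserves consistency. For literals over $\Delta$, satisfiability is therefore a propositional question about $gr(\mathcal C)$.

Let $T\subseteq \mathit{Lits}_{\mathcal D}$ be a set of *trusted* literals. A *conflict relative to $T$* is a minimal set $E\subseteq \mathit{Lits}_{\mathcal D}\setminus T$ such that $E\cup T$ is unsatisfiable. The set of these conflicts is $\mathit{Conf}(\mathcal D,\mathcal C,T)$. For $T=\emptyset$ we write $\mathit{Conf}(\mathcal D,\mathcal C)$, which is the notion of Bienvenu and Bourgaux (2023). By the restriction property, adding unused constants to $\Delta$ creates no new conflicts.

**Rank.** A predicate is *two-sided* if it occurs in $\mathcal C$ both in a positive atom and in a negated atom. The *rank* of $\mathcal C$ is the largest number of atoms with two-sided predicates in a single constraint.

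**Enumeration.** We follow Johnson, Yannakakis, and Papadimitriou (1988). An algorithm with $N$ outputs is *output-polynomial* if it stops in time polynomial in $n+N$. It runs in *incremental polynomial time* if, for every $t$, it produces $t$ outputs or finishes in time polynomial in $n+t$. It has *polynomial delay* if it never runs for more than $\mathrm{poly}(n)$ steps without producing an output or stopping.

## 3 Generating Conflicts from Conflicts

### 3.1 Resolvents

Every literal of a ground constraint $\gamma$ is either true or false in $\mathcal D$. We accordingly define
$$\mathit{keep}(\gamma)=\gamma\cap \mathit{Lits}_{\mathcal D},\qquad \mathit{flip}(\gamma)=\{\lambda\in \mathit{Lits}_{\mathcal D}\mid \bar\lambda\in\gamma\}.$$
A database violates $\gamma$ iff it satisfies every literal in $\mathit{keep}(\gamma)$ and none in $\mathit{flip}(\gamma)$. A conflict that contains $\lambda$ gives a reason for abandoning $\lambda$. This suggests the following operation.

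**Definition 1.** Let $\mathcal L$ be a family of subsets of $\mathit{Lits}_{\mathcal D}\setminus T$. Take $\gamma\in gr(\mathcal C)$ and, for each $\lambda\in \mathit{flip}(\gamma)$, a set $E_\lambda\in\mathcal L$ that contains $\lambda$. The set
$$(\mathit{keep}(\gamma)\setminus T)\ \cup\bigcup_{\lambda\in \mathit{flip}(\gamma)}(E_\lambda\setminus\{\lambda\})$$
is a *resolvent* of $\mathcal L$. The family $\mathcal L$ is *closed* if each of its resolvents contains a member of $\mathcal L$.

The ground constraints violated by $\mathcal D$ have $\mathit{flip}(\gamma)=\emptyset$, so they yield resolvents even when $\mathcal L$ is empty.

**Example 1.** Let $\mathcal C$ consist of $R(x,y)\wedge A(x)\to A(y)$ and $A(x)\wedge B(x)\to\bot$. Let $T=\emptyset$ and
$$\mathcal D=\{A(a),R(a,b),R(b,c),A(c),B(c)\}.$$
The two violated ground constraints give the conflicts
$$E_1=\{A(a),R(a,b),\neg A(b)\},\qquad E_2=\{A(c),B(c)\}.$$
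For $\gamma=\{R(b,c),A(b),\neg A(c)\}$ we have $\mathit{flip}(\gamma)=\{\neg A(b),A(c)\}$. The set $E_1$ gives a reason to add $A(b)$, and $E_2$ gives a reason to remove $A(c)$. The resolvent $\{A(a),R(a,b),R(b,c),B(c)\}$ is the third and last conflict.

Closure is a local condition, yet it detects whether any conflict is missing.

**Proposition 1.** *A family $\mathcal L\subseteq \mathit{Conf}(\mathcal D,\mathcal C,T)$ contains all conflicts iff it is closed. If $\mathcal C$ has rank $k$, this can be decided in time $(|\mathcal L|+1)^{k+1}\,\mathrm{poly}(n)$.*

This holds for every $\mathcal C$, including those for which $\mathrm{Sat}(\mathcal C)$ is NP-complete.

**Remark 1.** In clausal terms, Definition 1 is semantic resolution with respect to the interpretation $\mathcal D$. Its completeness for consequence finding goes back to Slagle, Chang, and Lee (1969). What matters here is a combination of two properties. Every intermediate clause can be replaced by a conflict, which belongs to the output, and every inference uses at most $k$ such clauses.

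The label propagation of an assumption-based truth maintenance system (de Kleer 1986) is a related forward procedure for Horn clauses. It computes supports for all derivable facts, including facts of $\mathcal D$, whose supports need not give rise to conflicts.

### 3.2 The Enumeration Algorithm

The algorithm keeps a list $E_1,E_2,\dots$ of conflicts. To *process* a resolvent, it deletes literals one at a time as long as the union with $T$ remains unsatisfiable. If the resulting conflict is new, it is output and appended to the list.

- Round $0$ processes the resolvents of the empty family.
- Round $t\geq1$ processes the resolvents of $\{E_1,\dots,E_t\}$ that use $E_t$.
- The algorithm stops after round $t$ if the list has exactly $t$ members.

**Theorem 1.** *Let $\mathcal C$ have rank $k$. With an oracle for $\mathrm{Sat}(\mathcal C)$, the algorithm enumerates $\mathit{Conf}(\mathcal D,\mathcal C,T)$ without repetition. For every $t$, it outputs $t$ conflicts or finishes within $(t+1)^k\,\mathrm{poly}(n)$ steps.*

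**Corollary 1.** *If $\mathcal C$ consists of Horn constraints, or has rank at most $2$, then its conflicts can be enumerated in incremental polynomial time.*

The algorithm may be started from any list of conflicts. In particular, after an update from $\mathcal D$ to $\mathcal D'$ that leaves $T$ unchanged, the old conflicts contained in $\mathit{Lits}_{\mathcal D'}$ remain conflicts and can serve as the initial list.

## 4 Complexity Analysis

### 4.1 Which Constraints Have Computable Conflicts?

We say that $\mathcal C$ has *bounded conflicts* if the size of the members of $\mathit{Conf}(\mathcal D,\mathcal C)$ is bounded independently of $\mathcal D$. Outside this case, an output-sensitive bound is the best one can ask for.

**Proposition 2.** *If $\mathcal C$ has bounded conflicts, then $\mathrm{Sat}(\mathcal C)$ is in P and $\mathit{Conf}(\mathcal D,\mathcal C,T)$ can be computed in polynomial time. Otherwise, for infinitely many $n$, some database over $n$ constants has $2^{\Omega(n)}$ conflicts.*

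We now turn to the converse of Theorem 1. One form of it uses trusted literals. The other uses none, and instead applies the constraints to views of the stored data.

**Definition 2.** An *input program* for $\mathcal C$ is a finite set of constraints of the forms
$$\psi\to\alpha,\qquad \psi\to\bot,\qquad \psi\wedge\alpha\to\bot.$$
Here $\psi$ is a conjunction of inequalities and of atoms whose predicates are outside the schema of $\mathcal C$. The atom $\alpha$ is arbitrary, and every variable occurs in an atom of $\psi$.

An input program thus runs Datalog rules on new predicates and uses the result to assert literals over the schema of $\mathcal C$.

**Theorem 2.** *For every set $\mathcal C$ of universal constraints, the following are equivalent.*

1. *$\mathrm{Sat}(\mathcal C)$ is in P.*
2. *$\mathit{Conf}(\mathcal D,\mathcal C,T)$ can be enumerated in incremental polynomial time.*
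3. *$\mathit{Conf}(\mathcal D,\mathcal C,T)$ can be computed in output-polynomial time whenever $\mathcal D$ differs in a single fact from a consistent database that satisfies $T$.*
4. *For every fixed input program $\mathcal H$ for $\mathcal C$, the set $\mathit{Conf}(\mathcal D,\mathcal C\cup\mathcal H)$ can be computed in output-polynomial time.*

*Proof sketch.* Theorem 1 gives the implications from (1). For the converses, we construct inputs that have very few conflicts whenever a given set of literals is unsatisfiable. Running the enumeration algorithm for a limited time then decides satisfiability. ∎

Item 3 says that handling a single update of a consistent database is already as hard as the general problem. Table 1 summarizes the classification.

| Constraints | Worst-case number of conflicts | Computing $\mathit{Conf}(\mathcal D,\mathcal C,T)$ |
|---|---|---|
| bounded conflicts | polynomial | polynomial time |
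| unbounded, $\mathrm{Sat}(\mathcal C)\in$ P | exponential | incremental polynomial time |
| $\mathrm{Sat}(\mathcal C)\notin$ P | exponential | not output-polynomial |

*Table 1: Data complexity of computing conflicts relative to trusted literals.*

The first two rows cannot be told apart algorithmically (Bienvenu and Bourgaux 2023, Theorem 5), but the same algorithm handles both.

### 4.2 Optimality of the Exponent

The strong exponential time hypothesis (SETH) of Impagliazzo and Paturi (2001) implies that, for every $\delta>0$, satisfiability of CNF formulas $\varphi$ with $v$ variables cannot be decided in time $2^{(1-\delta)v}\,\mathrm{poly}(|\varphi|)$.

For $k\ge2$, let $\mathcal C_k$ consist of the following Horn constraints:
$$
\begin{aligned}
\mathit{Link}(u,u',x,y,a)\wedge P(u)&\to P(u'),\\
\mathit{Link}(u,u',x,y,a)\wedge A(a)\wedge P(x)&\to P(y),\\
\mathit{Goal}(x_1,\dots,x_k)\wedge P(x_1)\wedge\dots\wedge P(x_k)&\to\bot.
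\end{aligned}
$$
Only $P$ is two-sided, so $\mathcal C_k$ has rank $k$.

**Theorem 3.** *Let $k\ge2$, and let $N=|\mathit{Conf}(\mathcal D,\mathcal C_k)|$.*

1. *Assuming SETH, there is no $\varepsilon>0$ such that $\mathit{Conf}(\mathcal D,\mathcal C_k)$ can be computed in time $(N+1)^{k-\varepsilon}\,\mathrm{poly}(n)$. In particular, it cannot be enumerated with polynomial delay.*
2. *Unless P = NP, the conflicts that contain no negated fact cannot be computed in time polynomial in $n$ and their own number.*

*Proof sketch.* We use the split-and-list method of Williams (2005). The variables of a CNF formula are divided into $k$ groups, and each assignment to one group gives a conflict. A combination of $k$ such assignments gives a further conflict exactly when it satisfies the formula. ∎

Item 1 gives a natural family of problems with a prescribed enumeration exponent. Capelli and Strozecki (2019) obtained a hierarchy of such exponents from padded versions of satisfiability.

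Item 2 is in the spirit of the hardness results recalled in the introduction, and it explains why they do not contradict Theorem 1. Listing only the inconsistent sets of facts is hard. Listing them together with the conflicts that contain negated facts is easy.

## 5 Explanations and Links with Optimal Repairs

### 5.1 Dispensing with the Oracle

In this section, $T=\emptyset$. We show that the satisfiability test becomes unnecessary if we also record why a set of literals is unsatisfiable.

**Definition 3.** Let $E\subseteq \mathit{Lits}_{\mathcal D}$ and $\Gamma\subseteq gr(\mathcal C)$. The pair $(E,\Gamma)$ is *contradictory* if every database over $\Delta$ that satisfies $E$ violates some member of $\Gamma$. An *explanation* is a contradictory pair that is minimal for componentwise inclusion.

The conflicts are exactly the minimal sets among the first components of the explanations.

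**Theorem 4.** *Let $\mathcal C$ be any set of universal constraints of rank $k$. If $\mathcal D$ has $M$ explanations, then all explanations and all conflicts can be computed in time $(M+1)^{k+2}\,\mathrm{poly}(n)$, without an oracle.*

*Proof sketch.* Every explanation is *equal* to a resolvent of explanations that use fewer ground constraints. Explanations can therefore be generated in order of size, with minimality checked against those already found. ∎

We say that $\mathcal C$ has *private guards* if every constraint has a positive atom that contains all its variables and whose predicate has no other occurrence in $\mathcal C$.

**Corollary 2.** *If $\mathcal C$ has private guards, then $\mathit{Conf}(\mathcal D,\mathcal C)$ can be computed in output-polynomial time.*

**Example 2.** For each of the eight sign patterns $\sigma$ of a clause with three literals, take the constraint
$$\mathit{Clause}_\sigma(x,y,z)\wedge\ell_1\wedge\ell_2\wedge\ell_3\to\bot,$$
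where $\ell_1,\ell_2,\ell_3$ are the literals over $V(x),V(y),V(z)$ that falsify such a clause. These constraints have private guards.

A set of $\mathit{Clause}$ facts is satisfiable iff the 3CNF formula that it describes is satisfiable. It is a conflict iff that formula is minimally unsatisfiable. Hence $\mathrm{Sat}(\mathcal C)$ is NP-complete, and recognizing a conflict is BH₂-hard (Papadimitriou and Wolfe 1988; Liberatore 2005). All conflicts can still be listed in output-polynomial time.

Unless P = NP, Example 2 shows that item 4 of Theorem 2 cannot be weakened to a statement about $\mathcal C$ alone.

### 5.2 Consequences for Prioritized Databases

Theorem 4 of Bienvenu and Bourgaux (2023) states that their complexity bounds for denial constraints extend to universal constraints when $\mathit{Conf}(\mathcal D,\mathcal C)$ is part of the input. Their translation of prioritized databases into active integrity constraints has one rule per conflict.

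Our results supply the missing preprocessing step. When $\mathrm{Sat}(\mathcal C)$ is in P or $\mathcal C$ has private guards, the following can be done in time polynomial in $n$ and the number of conflicts:

- building the conflict hypergraph;
- checking that a priority relation only compares literals that share a conflict;
- producing the corresponding active integrity constraints.

For arbitrary $\mathcal C$, the same holds with the number of explanations in place of the number of conflicts.

## 6 Conclusion and Future Work

We have shown that unbounded conflict size does not prevent efficient computation of conflicts. With trusted literals or input programs, the dividing line is exactly the tractability of $\mathrm{Sat}(\mathcal C)$. On the tractable side, the rank determines the exponent of our algorithm, and this exponent is optimal in the worst case under SETH.

Two questions remain open. First, we have not classified the sets $\mathcal C$ whose conflicts are computable in output-polynomial time when there are neither trusted literals nor input programs. Theorem 1 and Corollary 2 give two sufficient conditions, and Theorem 2 shows that some sets fail unless P = NP. Second, our algorithms store everything that they output. It would be useful to know for which constraints polynomial space suffices.

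## A Proofs for Section 3

For $S\subseteq \mathit{Lits}_{\mathcal D}$, let $\mathcal D[S]$ be the database over $\Delta$ that satisfies the literals of $S$ and falsifies all other literals of $\mathit{Lits}_{\mathcal D}$.

**Lemma 1.** *Let $\mathcal C$ have rank $k$, and let $\gamma\in gr(\mathcal C)$. If $\lambda\in \mathit{flip}(\gamma)$ belongs to a conflict or to an explanation, then its predicate is two-sided. Consequently, a resolvent of conflicts uses at most $k$ conflicts.*

*Proof.* The literal $\bar\lambda$ occurs in $\gamma$. If the predicate is not two-sided, then $\lambda$ occurs in no ground constraint. Changing a database so that it satisfies $\lambda$ then creates no violation and affects no other literal of $\mathit{Lits}_{\mathcal D}$. Thus $\lambda$ could be deleted from the conflict or explanation, contradicting minimality. ∎

**Lemma 2.** *If $H$ is a resolvent of a family of conflicts, then $H\cup T$ is unsatisfiable.*

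*Proof.* Suppose that a consistent database satisfies $H\cup T$. For each $\lambda\in \mathit{flip}(\gamma)$, it satisfies $(E_\lambda\setminus\{\lambda\})\cup T$, so it falsifies $\lambda$. It also satisfies $\mathit{keep}(\gamma)$. Hence it violates $\gamma$, a contradiction. ∎

**Lemma 3.** *Let $\mathcal L$ be closed. If $S\subseteq \mathit{Lits}_{\mathcal D}\setminus T$ contains no member of $\mathcal L$, then $S\cup T$ is satisfiable.*

*Proof.* Extend $S$ to a maximal set $S^*\subseteq \mathit{Lits}_{\mathcal D}\setminus T$ that contains no member of $\mathcal L$. We show that $\mathcal D[S^*\cup T]$ is consistent.

Suppose that it violates $\gamma$. Then $\mathit{keep}(\gamma)\subseteq S^*\cup T$, and $\mathit{flip}(\gamma)$ is disjoint from $S^*\cup T$. By maximality, for each $\lambda\in \mathit{flip}(\gamma)$ there is $E_\lambda\in\mathcal L$ with
$$\lambda\in E_\lambda\subseteq S^*\cup\{\lambda\}.$$
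The corresponding resolvent is a subset of $S^*$. Since $\mathcal L$ is closed, this resolvent contains a member of $\mathcal L$, contradicting the choice of $S^*$. ∎

**Proof of Proposition 1.** If $\mathcal L$ contains all conflicts, it is closed by Lemma 2. Conversely, suppose that $\mathcal L$ is closed. By Lemma 3, every conflict contains a member of $\mathcal L$, and by minimality it equals that member.

By Lemma 1, there are at most $|gr(\mathcal C)|\,(|\mathcal L|+1)^k$ resolvents. Each can be compared with every member of $\mathcal L$ within the stated time. ∎

**Proof of Theorem 1.** By Lemma 2, processing a resolvent yields a conflict contained in it. This takes at most $|\mathit{Lits}_{\mathcal D}|$ oracle calls. If the list is also stored in a trie, testing whether the conflict is new takes $\mathrm{poly}(n)$ steps.

By Lemma 1, we need only consider those $\gamma$ for which all literals of $\mathit{flip}(\gamma)$ have two-sided predicates. Rounds $0,\dots,t$ therefore examine at most $|gr(\mathcal C)|\,(t+1)^k$ choices in total.

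After round $t$, every resolvent of $\{E_1,\dots,E_t\}$ contains a listed conflict. If the list has exactly $t$ members, it is closed and hence complete by Proposition 1. Otherwise, at least $t+1$ conflicts have been output. ∎

**Proof of Corollary 1.** For Horn constraints, grounding reduces $\mathrm{Sat}(\mathcal C)$ to propositional Horn satisfiability.

For rank at most $2$, first give the facts mentioned in the input their prescribed values. Each remaining fact whose predicate is not two-sided has a literal that occurs in no ground constraint. We make that literal true, which preserves satisfiability. What remains is an instance of 2SAT. In both cases, Theorem 1 applies. ∎

## B Proofs for Section 4

**Proof of Proposition 2.** Suppose that conflicts have size at most $b$. A set of literals without a complementary pair is contained in $\mathit{Lits}_{\mathcal D}$, where $\mathcal D$ is its positive part and $\Delta$ includes its constants. It is therefore satisfiable iff all its subsets of size at most $b$ are. Each such subset can be tested by brute force over boundedly many constants, so $\mathrm{Sat}(\mathcal C)$ is in P. Every conflict relative to $T$ has the form $E\setminus T$ for an ordinary conflict $E$. There are thus polynomially many, and Theorem 1 applies.

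Otherwise, there are conflicts $E$ that mention an arbitrarily large number $m$ of constants not occurring in $\mathcal C$. Replace each of these constants by two copies. Let $\pi$ send every copy to its original and fix the constants of $\mathcal C$. Let $\mathcal D'$ contain the facts that $\pi$ maps to positive literals of $E$.

Choosing one copy of each constant turns $E$ into a subset of $\mathit{Lits}_{\mathcal D'}$. This subset is a conflict, since satisfiability is invariant under injective renamings that fix the constants of $\mathcal C$. Distinct choices give distinct sets. We obtain $2^m$ conflicts over $2m+O(1)$ constants. ∎

The remaining proofs use the standard device of running an enumeration algorithm with a time limit (Lawler, Lenstra, and Rinnooy Kan 1980). Time bounds are assumed to be nondecreasing.

**Proof of Theorem 2.** Theorem 1 gives (1) ⇒ (2), and (2) ⇒ (3) is immediate.

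*(3) ⇒ (1).* Let the algorithm in (3) run in time $p(n+N)$. We first construct a test. Its input consists of:

- a consistent database $\mathcal M$ over $\Delta$;
- a literal $\lambda$ that is false in $\mathcal M$;
- a set $T$ of literals true in $\mathcal M$, with $\bar\lambda\notin T$.

Let $\mathcal D$ be obtained from $\mathcal M$ by making $\lambda$ true. Every conflict relative to $T$ contains $\lambda$, because $\mathcal M$ satisfies all other literals of $\mathit{Lits}_{\mathcal D}$. If $T\cup\{\lambda\}$ is unsatisfiable, then $\{\lambda\}$ is the only conflict. Otherwise, $\{\lambda\}$ is not a conflict. Running the algorithm for $p(n+1)$ steps therefore decides whether $T\cup\{\lambda\}$ is satisfiable.

If it is, we can also find a witness. Using the same $\mathcal M$ and $\lambda$, extend $T$ greedily to a maximal $T'\subseteq \mathit{Lits}_{\mathcal D}\setminus\{\lambda\}$ such that $T'\cup\{\lambda\}$ is satisfiable. By maximality, any witness over $\Delta$ falsifies all remaining literals of $\mathit{Lits}_{\mathcal D}$. Hence $\mathcal D[T'\cup\{\lambda\}]$ is consistent.

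Now let $\{\lambda_1,\dots,\lambda_m\}$ be an instance of $\mathrm{Sat}(\mathcal C)$, and let $\Delta$ contain its constants and those of $\mathcal C$. Reject if it has a complementary pair. Otherwise, start from $\mathcal M=\emptyset$ and consider the literals in order. If $\mathcal M$ falsifies $\lambda_j$, apply the test with $T=\{\lambda_1,\dots,\lambda_{j-1}\}$. Reject if the test fails, and otherwise replace $\mathcal M$ by the witness. Accept once all literals have been considered. This decides $\mathrm{Sat}(\mathcal C)$ in polynomial time.

*(1) ⇒ (4).* By Theorem 1, it suffices to reduce $\mathrm{Sat}(\mathcal C\cup\mathcal H)$ to $\mathrm{Sat}(\mathcal C)$. Call a predicate *new* if it is outside the schema of $\mathcal C$.

Given a set $S$ of literals, let $J$ be the closure of its positive literals over new predicates under the rules of $\mathcal H$ whose heads have new predicates. Reject if $J$ falsifies a negative literal of $S$, or violates a constraint of $\mathcal H$ that uses only new predicates. Otherwise, let $S'$ consist of the following literals over the schema of $\mathcal C$:

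- those in $S$;
- $\alpha$, for every instance $\psi\to\alpha$ with $J\models\psi$;
- $\neg\alpha$, for every instance $\psi\wedge\alpha\to\bot$ with $J\models\psi$.

Every database that satisfies $S$ and $\mathcal H$ contains $J$, and so satisfies $S'$. Conversely, if a database over the schema of $\mathcal C$ satisfies $S'$ and $\mathcal C$, then its union with $J$ satisfies $S$ and $\mathcal C\cup\mathcal H$.

*(4) ⇒ (1).* Take a new unary predicate $P$, and new predicates $R^+$ and $R^-$ for each predicate $R$ in the schema of $\mathcal C$. Let $\mathcal H$ consist of
$$
\begin{aligned}
R^{\pm}(u,u',w,\mathbf x)\wedge P(u)&\to P(u'),\\
R^+(u,u',w,\mathbf x)\wedge P(w)&\to R(\mathbf x),\\
R^-(u,u',w,\mathbf x)\wedge P(w)\wedge R(\mathbf x)&\to\bot.
\end{aligned}
$$
Given $S=\{\lambda_1,\dots,\lambda_m\}$ with $m\ge1$, take fresh constants $z_0,\dots,z_m$. Define
$$
f_j=\begin{cases}R^+(z_{j-1},z_j,z_m,\mathbf c)&\text{if }\lambda_j=R(\mathbf c),\\
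R^-(z_{j-1},z_j,z_m,\mathbf c)&\text{if }\lambda_j=\neg R(\mathbf c),\end{cases}
$$
and let $\mathcal D=\{P(z_0),f_1,\dots,f_m\}$. These facts force every $P(z_j)$, and then every literal of $S$. Conversely, a witness for $S$ extends to one for $\mathcal D$ by adding $\mathcal D$ and all the facts $P(z_j)$. Thus $\mathcal D$, viewed as a set of literals, is satisfiable with $\mathcal C\cup\mathcal H$ iff $S$ is satisfiable with $\mathcal C$.

Consider a set $E\subseteq \mathit{Lits}_{\mathcal D}$ that omits some fact of $\mathcal D$. Closing its positive part under the first rule does not produce $P(z_m)$. The closure has no facts over the schema of $\mathcal C$, so it satisfies $\mathcal C\cup\mathcal H$. It follows that $E$ is unsatisfiable iff it contains one of the sets
$$\{P(z_0),f_1,\dots,f_j,\neg P(z_j)\},\qquad 1\le j<m.$$

If $S$ is unsatisfiable, the conflicts are therefore these $m-1$ sets and $\mathcal D$ itself. If $S$ is satisfiable, $\mathcal D$ is not a conflict. We run the algorithm of (4) for the time allowed for $m$ outputs. Then $S$ is unsatisfiable iff the algorithm finishes and lists $\mathcal D$. ∎

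**Proof of Theorem 3.** Let $\varphi$ be a CNF formula with $v\ge k$ variables and no empty clause. Divide its variables into $k$ nonempty groups of size at most $\lceil v/k\rceil$. For a clause $c$, let $F_c$ be the set of complements of its literals.

We build a directed acyclic multigraph with a source $s$ and sinks $t_1,\dots,t_k$. Its edges are labelled by literals of $\varphi$. For each $i$, it contains the following parts, which have pairwise disjoint inner nodes:

- a chain from $s$ to $t_i$ with one step for each variable $x$ of group $i$, consisting of two parallel edges labelled $x$ and $\bar x$;
- for each clause $c$, a path from $s$ to $t_i$ labelled by the members of $F_c$.

The graph has size polynomial in $|\varphi|$, and at most $2^{\lceil v/k\rceil}\,\mathrm{poly}(|\varphi|)$ paths start at $s$.

List the edges as $(x_j,y_j,a_j)$ for $1\le j\le m$, where $a_j$ is the label. Take fresh constants $z_0,\dots,z_{m-1}$ and put $z_m=s$. Define
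$$B=\{P(z_0)\}\cup\{\mathit{Link}(z_{j-1},z_j,x_j,y_j,a_j)\mid 1\le j\le m\}.$$
For a set $X$ of labels, write $A(X)=\{A(a)\mid a\in X\}$. The database $\mathcal D$ consists of $B$, the fact $g=\mathit{Goal}(t_1,\dots,t_k)$, and $A(a)$ for every label $a$.

The constraints are Horn. A set of literals is therefore unsatisfiable iff the closure of its positive part under the two TGDs violates the denial constraint or falsifies one of its negative literals. Deriving $P(s)$ from facts of $\mathcal D$ requires all of $B$. From $B\cup A(X)$, one derives $P(y)$ for exactly those nodes $y$ of the graph that are reachable from $s$ using labels in $X$. Hence the conflicts are of three types:

- **(a)** $P(z_0)$, the first $j$ of the $\mathit{Link}$ facts, and $\neg P(z_j)$, for $1\le j\le m$.
- **(b)** $B\cup A(X)\cup\{\neg P(y)\}$, where $y\ne s$ and $X$ is a minimal set of labels that makes $y$ reachable.
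- **(c)** $B\cup A(X)\cup\{g\}$, where $X$ is a minimal set of labels that makes all the $t_i$ reachable.

In type (b), $X$ is the label set of a path from $s$ to $y$. There are thus at most $2^{\lceil v/k\rceil}\,\mathrm{poly}(|\varphi|)$ conflicts of types (a) and (b).

All the $t_i$ are reachable using $X$ iff $X$ contains some $F_c$ or contains a literal of every variable. If $\varphi$ is unsatisfiable, the second condition implies the first. Every conflict of type (c) then has $X=F_c$ for some clause $c$.

If $\varphi$ is satisfiable, let $X$ be the set of literals true in a satisfying assignment. It contains no $F_c$, and each proper subset misses a variable. It therefore gives a conflict of type (c) in which $X$ is none of the sets $F_c$.

For item 1, we may assume $\varepsilon\le1$. If $\varphi$ is unsatisfiable, there are at most $N_0=2^{\lceil v/k\rceil}\,\mathrm{poly}(|\varphi|)$ conflicts. Run the supposed algorithm for the time allowed for $N_0$ outputs. The formula is unsatisfiable iff the algorithm finishes and every conflict of type (c) comes from some $F_c$. This decides satisfiability in time
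$$2^{(1-\varepsilon/k)v}\,\mathrm{poly}(|\varphi|),$$
contradicting SETH. Polynomial delay would give total time $(N+1)\,\mathrm{poly}(n)$, which is excluded since $k\ge2$.

For item 2, the conflicts without negated facts are exactly those of type (c). If $\varphi$ is unsatisfiable, their number is at most the number of clauses. The same argument then decides satisfiability in polynomial time. ∎

## C Proofs for Section 5

Take $\gamma\in gr(\mathcal C)$ and, for each $\lambda\in \mathit{flip}(\gamma)$, an explanation $(E_\lambda,\Gamma_\lambda)$ with $\lambda\in E_\lambda$. Their *resolvent* is the pair
$$\Bigl(\mathit{keep}(\gamma)\cup\bigcup_\lambda(E_\lambda\setminus\{\lambda\}),\ \ \{\gamma\}\cup\bigcup_\lambda\Gamma_\lambda\Bigr).$$
The argument of Lemma 2 shows that this pair is contradictory. By Lemma 1, it uses at most $k$ explanations.

**Lemma 4.** *Every explanation $(E,\Gamma)$ is a resolvent of explanations that have fewer ground constraints.*

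*Proof.* The database $\mathcal D[E]$ satisfies $E$, so it violates some $\gamma\in\Gamma$. Hence $\mathit{keep}(\gamma)\subseteq E$ and $\mathit{flip}(\gamma)\cap E=\emptyset$.

Let $\lambda\in \mathit{flip}(\gamma)$. A database that satisfies $\lambda$ cannot violate $\gamma$. The pair $(E\cup\{\lambda\},\Gamma\setminus\{\gamma\})$ is therefore contradictory, and it contains an explanation $(E_\lambda,\Gamma_\lambda)$. We have $\lambda\in E_\lambda$, since otherwise $(E,\Gamma)$ would not be minimal.

The resolvent of these explanations with $\gamma$ is contradictory and is contained in $(E,\Gamma)$. By minimality, it equals $(E,\Gamma)$. ∎

**Proof of Theorem 4.** Every explanation has at least one ground constraint, because $\mathcal D$ satisfies $\mathit{Lits}_{\mathcal D}$. We proceed in stages $j=1,\dots,|gr(\mathcal C)|$.

At stage $j$, form all resolvents of the explanations accepted in earlier stages, and keep those with exactly $j$ ground constraints. Examine these candidates in order of increasing number of literals. Accept a candidate iff it contains no pair accepted so far.

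We show by induction that stage $j$ accepts exactly the explanations with $j$ ground constraints. By Lemma 4, each of them is a candidate. It is accepted once, since it contains no other explanation.

Any other candidate is contradictory, so it properly contains an explanation. That explanation has fewer than $j$ ground constraints, or has $j$ ground constraints and fewer literals. In either case it was accepted earlier, and the candidate is rejected.

Each stage has at most $|gr(\mathcal C)|\,(M+1)^k$ candidates, and each candidate is compared with at most $M$ pairs. Finally, the minimal first components are extracted by at most $M^2$ comparisons. The stated bound follows. ∎

**Proof of Corollary 2.** Each ground constraint $\gamma$ has a guard fact $g_\gamma$ that occurs in no other ground constraint. We claim that every explanation $(E,\Gamma)$ satisfies
$$\Gamma=\{\gamma\mid g_\gamma\in E\}.$$

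Suppose that $\gamma\in\Gamma$ but $g_\gamma\notin E$. By minimality, some database satisfies $E$ and violates no member of $\Gamma\setminus\{\gamma\}$. Deleting $g_\gamma$ from it preserves both properties and ensures that $\gamma$ is not violated. This is impossible, since $(E,\Gamma)$ is contradictory. Conversely, if $g_\gamma\in E$ but $\gamma\notin\Gamma$, then $g_\gamma$ occurs nowhere in $\Gamma$ and could be deleted from $E$. This proves the claim.

The set $E$ contains a conflict $E'$, which is the first component of some explanation $(E',\Gamma')$. The claim gives $\Gamma'\subseteq\Gamma$, so $E'=E$ by minimality. Thus $(E,\Gamma)\mapsto E$ is a bijection from explanations to conflicts, and Theorem 4 applies. ∎
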